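\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{A One-Pass Proof for Distributed Graph Clustering and Sparsification under Duplication Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spectral sparsification and clustering of an $n$-vertex graph whose edges are spread over $s$ sites, where one edge may be stored at many sites. Zhu showed that $\tilde O(ns)$ bits of communication suffice in the message passing model and $\tilde O(n+s)$ bits in the blackboard model, provided that edges are placed at the sites with known probabilities. That proof combines weighted spanners, bundles of spanners, repeated sampling and a matrix Chernoff bound. We give a short proof of the same bounds that uses none of these and allows an arbitrary placement of the edges. Each site speaks once, and keeps an edge if a shared random label is below a threshold set by the effective resistance in the graph built so far. Resistances only decrease, so every copy of an edge after the first has no effect. Counting spanning forests bounds the size of the output, and a one-variable inequality bounds its error.
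\end{abstract}

\section{Introduction}
Graph clustering seeks groups of vertices that are well connected inside and poorly connected to each other. When the edges are stored at remote sites, collecting them all can cost more than the clustering itself. A spectral sparsifier \cite{ST11,SS11} is a cheaper thing to collect. It is a sparse reweighted subgraph with almost the same Laplacian quadratic form, and hence almost the same cluster structure.

Let sites $S_1,\dots,S_s$ hold edge sets $E_1,\dots,E_s$ on the same $n$ vertices, and let $G$ be their union. In the \emph{message passing} model each site has a private channel to a coordinator. In the \emph{blackboard} model every message is seen by all parties. The cost is the total number of bits sent. For disjoint edge sets, Chen, Sun, Woodruff and Zhang \cite{CSWZ16} achieved costs $\tilde O(ns)$ and $\tilde O(n+s)$ in the two models, and proved lower bounds that match up to polylogarithmic factors.

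In the \emph{duplication} models the edge sets may overlap, and an edge counts once however many sites hold it. The main theorem of Zhu \cite[Theorem 3]{Zhu23} constructs a sparsifier with $\tilde O(n)$ edges at the same costs, and a clustering guarantee follows \cite[Theorem 4]{Zhu23}. The theorem assumes that each edge is present at each site with a known probability. Zhu conjectured that this assumption can be dropped.

\para{Our Contributions.}
We reprove both results, without the assumption, by one pass over the sites with one sampling rule. Table \ref{tab:compare} compares the two proofs. Our proof of the sparsification theorem quotes no result on spanners, sparsifiers or random matrices. Beyond linear algebra, it needs two textbook facts about electrical networks and the scalar inequalities of H\"older, Markov and Hoeffding. The key observation is that online resistance sampling, run with one fixed label per edge, ignores repeated edges (Lemma \ref{lem:dup}). Since it also never retracts an edge, the same algorithm serves both communication models.

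\begin{table}[ht]
\small\centering
\begin{tabular}{|l|l|l|}
\hline
 & \cite{Zhu23} & This paper \\ \hline
Placement of edges & random, with known probabilities & arbitrary \\ \hline
Turns per site & polylogarithmically many & one \\ \hline
Construction & spanners, bundles, rounds of sampling & one threshold test \\ \hline
Duplicates & sampling rates retuned in each round & monotonicity of resistance \\ \hline
Size & girth bound and induction on rounds & a count of spanning forests \\ \hline
Error & matrix Chernoff bound in each round & one supermartingale, from scratch \\ \hline
\end{tabular}
\caption{\small The two proofs of the sparsification theorem.}
\label{tab:compare}
\end{table}

\para{Related Work.}
Sampling an arriving edge according to its importance in the current sample goes back to Ahn and Guha \cite{AG09} for cuts. Our rule is a rounded form of the online row sampling of Cohen, Musco and Pachocki \cite{CMP16}, which is the closest earlier algorithm. We also take from them the stopped error process and the idea of a determinant potential. Goranci et al.\ \cite{GKP+26} extend online sampling to adaptive streams. Both papers count repeated rows with multiplicity. Both bound the error by a matrix Freedman inequality and the size by a second concentration argument. Here the size bound follows deterministically from the error bound, and the error bound needs only the rank-one case of the Golden--Thompson inequality, which we prove in a few lines. The trace exponential method is due to Ahlswede and Winter \cite{AW02}, and its martingale form to Oliveira \cite{Oli09} and Tropp \cite{Tro11}.

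Giving all copies of an item the same random label is a classical idea \cite{FM85}. The closest use of it is by Esfandiari et al.\ \cite{EKM+24}, who combine shared randomness with monotone sampling probabilities to obtain subspace embeddings of overlapping data sets, with no distributional assumption. They build and merge local sketches, whose size grows with the number of merging rounds. Our algorithm has no merging step. Mendoza-Granada and Villagra \cite{MV20} analyze the union of local sparsifiers of overlapping graphs, with an error that grows with the overlap. We remove shared randomness by Newman's argument \cite{New91}.

\section{Definitions and Notations}
The input is an undirected graph $G(V,E,W)$ with $n\ge2$ vertices and $m$ edges, where $E=\bigcup_i E_i$. Every site that holds $e$ knows its weight $W(e)$. As in \cite{Zhu23}, weights lie in $[1,w]$ with $w$ polynomial in $n$. We take them to be $O(\log n)$-bit numbers.\footnote{For real weights, each site rounds up to a multiple of $\epsilon/3$, and the algorithm is run with $\epsilon/3$. A weight then takes $O(\log(n/\epsilon))$ bits.}
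We fix $\epsilon\in(0,1)$ and a constant $c>0$. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, $\|X\|$ is the operator norm, and $X^+$ is the pseudoinverse.

\section{Distributed Graph Clustering}
This section gives the algorithm, shows that duplicates do not affect it, and bounds the size of its output. We then state the sparsification and clustering theorems, whose proofs are completed in Appendix \ref{app}.

\para{Definitions.}
For $e=(u,v)$ let $b_e=\mathbf 1_u-\mathbf 1_v$. The \emph{Laplacian} of $G$ is $L_G=\sum_{e\in E}W(e)b_eb_e^T$. A reweighted subgraph $H$ is a \emph{$(1+\epsilon)$-spectral sparsifier} of $G$ if
\[(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .\]
The \emph{effective resistance} $R_H(e)$ is $b_e^TL_H^+b_e$ if $u$ and $v$ are connected in $H$, and $\infty$ otherwise. We set $1/\infty=0$. A \emph{spanning forest} of $H$ consists of a spanning tree of each component. Let $T(H)$ be the sum, over all spanning forests, of the product of their edge weights. We use two classical facts (see \cite[Chapters 2 and 4]{LP16}).
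\begin{itemize}
\item[(R1)] \emph{Dirichlet's principle:} $1/R_H(e)=\min\{x^TL_Hx: x_u-x_v=1\}$. In particular, $L_H\preceq\beta L_{H'}$ implies $R_H(e)\ge R_{H'}(e)/\beta$.
\item[(R2)] \emph{Kirchhoff's formula:} if $R_H(e)<\infty$, then adding $e$ to $H$ with weight $a$ multiplies $T(H)$ by $1+aR_H(e)$.
\end{itemize}

\para{Challenges.}
An edge that is kept with probability $p$ must have its weight multiplied by $1/p$. If the sites toss their own coins, $p$ depends on the number of copies, which no site knows. Suppose instead that all copies of $e$ share a uniform label $h(e)$, and each site compares it with a threshold. Then $e$ is kept when $h(e)$ is below the largest of the thresholds, so the site that keeps $e$ still needs to know which threshold is the largest.

\para{Proposed Method.}
We arrange that the largest threshold is the first one. The sites extend a single graph $H$ in turn, and each threshold is computed from the current $H$. Put
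\[\alpha=\big\lceil 8\epsilon^{-2}\ln(4n^{c+1})\big\rceil .\]
Algorithm \ref{alg} is the whole construction. For now we assume that all sites know the labels.

\begin{algorithm}[ht]
\small
\caption{One-pass spectral sparsification under duplication models}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE Edge sets $E_1,\dots,E_s$ and a label $h(e)\in(0,1]$ for each pair $e$ of vertices
\ENSURE A reweighted subgraph $H$ of $G$
\STATE $H\leftarrow(V,\emptyset)$
\FOR{$i=1,\dots,s$}
  \FOR{each $e\in E_i$ that is not in $H$, in lexicographic order}
    \STATE $q\leftarrow 1+\big\lfloor 1/\big(\alpha W(e)R_H(e)\big)\big\rfloor$ \label{line:q}
    \STATE If $h(e)\le 1/q$, add $e$ to $H$ with weight $qW(e)$
  \ENDFOR
  \STATE $S_i$ reports $(e,W(e),q)$ for each edge that it added
\ENDFOR
\RETURN $H$
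\end{algorithmic}
\end{algorithm}

We call $q$ the \emph{multiplier}. It is the least integer exceeding $1/(\alpha W(e)R_H(e))$. The size bound uses that $q$ exceeds this number, and the error bound uses that $q-1$ does not.

\para{Edge Duplicates.}
Let $e_1,\dots,e_m$ be the distinct edges in the order of their first appearance in the scan of $E_1,\dots,E_s$. This order does not depend on the labels.

\begin{lemma}\label{lem:dup}
For every labeling $h$, Algorithm \ref{alg} has the same output as if it scanned only $e_1,\dots,e_m$.
\end{lemma}
\begin{proof}
Consider a later copy of an edge $e$. If the first copy was kept, the later one is skipped. Otherwise $h(e)>1/q$, where $q$ was the multiplier of the first copy. Since then $H$ has only gained edges, so $R_H(e)$ has not increased, by (R1). The new multiplier is therefore at least $q$, and $e$ is rejected again.
\end{proof}

\para{Size of the Output.}
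Let $N=n+\alpha n\log_2(n^2w)=O(\epsilon^{-2}n\log^2n)$.

\begin{lemma}\label{lem:size}
If the output satisfies $L_H\preceq 2L_G$, then it has at most $N$ edges, each with multiplier at most $n^2w$.
\end{lemma}
\begin{proof}
Taking traces shows that the total weight of $H$ is at most $2\binom n2w\le n^2w$. This bounds the multipliers. It also gives $T(H)\le(n^2w)^n$, because all spanning forests have the same number $r<n$ of edges, and each contributes a term to the $r$-th power of the total weight.

Initially $T(H)=1$. Fewer than $n$ insertions join two components, and each of these multiplies $T(H)$ by $qW(e)\ge1$. By (R2), every other insertion multiplies it by $1+qW(e)R_H(e)>1+1/\alpha\ge2^{1/\alpha}$. So there are at most $\alpha n\log_2(n^2w)$ other insertions.
\end{proof}

Thus, when the output is a sparsifier, the reports of all the sites together take $O(N\log n)$ bits. Appendix \ref{app:ss} shows that it is a sparsifier with high probability, and that $O(\log n)$ bits suffice to specify the labels. This gives the main theorem.

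\begin{theorem}[Spectral Sparsification under Duplication Models]\label{thm:ss}
There is a private-coin protocol that, for arbitrary edge sets $E_1,\dots,E_s$, gives the coordinator a graph $H$ with $O(\epsilon^{-2}n\log^2n)$ edges which is a $(1+\epsilon)$-spectral sparsifier of $G$ with probability at least $1-n^{-c}$. Its worst-case cost is $O(\epsilon^{-2}ns\log^3n)=\tilde O(ns)$ bits in the message passing model and $O(\epsilon^{-2}n\log^3n+s)=\tilde O(n+s)$ bits in the blackboard model.
\end{theorem}

\para{Clustering in the Sparsifier.}
Suppose that $G$ has no isolated vertex, and let $D$ be its diagonal matrix of weighted degrees. A nonempty set $S\subseteq V$ has \emph{volume} $\vol(S)=\mathbf 1_S^TD\mathbf 1_S$ and \emph{conductance} $\phi_G(S)=\mathbf 1_S^TL_G\mathbf 1_S/\vol(S)$. Let $\rho_G(k)$ be the minimum of $\max_i\phi_G(P_i)$ over partitions of $V$ into $k$ nonempty parts, and call a minimizer \emph{optimal}. Put $\Upsilon_G(k)=\lambda_{k+1}/\rho_G(k)$, where $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $\mathcal L=D^{-1/2}L_GD^{-1/2}$. As usual, the hypothesis $\Upsilon_G(k)=\Omega(k^3)$ refers to a sufficiently large constant.

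\begin{theorem}\label{thm:cl}
Let $\Upsilon=\Upsilon_G(k)=\Omega(k^3)$ and let $P_1,\dots,P_k$ be an optimal partition. For arbitrary edge sets, with $\tilde O(ns)$ bits in the message passing model or $\tilde O(n+s)$ bits in the blackboard model, the coordinator can output a partition $A_1,\dots,A_k$ such that, with probability at least $1-n^{-c}$ and after renumbering, $\vol(A_i\Delta P_i)=O(k^3\Upsilon^{-1}\vol(P_i))$ for all $i$.
\end{theorem}

\section{Conclusions and Future Work}
Edge duplicates need no special treatment in distributed spectral sparsification. When labels are shared and thresholds only fall, the first copy of each edge decides for all the others. The resulting protocol sends the pair of endpoints, the weight and the multiplier of $O(\epsilon^{-2}n\log^2n)$ edges. We do not know how many of the logarithmic factors in Theorem \ref{thm:ss} are necessary. We have also not addressed the gaps between the bounds for spanners in the second part of \cite{Zhu23}.

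\begin{thebibliography}{CSWZ16}
\small

\bibitem[AG09]{AG09} K.J. Ahn and S. Guha. Graph sparsification in the semi-streaming model. In \emph{Proceedings of ICALP}, 2009.

\bibitem[AW02]{AW02} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48(3):569--579, 2002.

\bibitem[CMP16]{CMP16} M.B. Cohen, C. Musco, and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

\bibitem[CSWZ16]{CSWZ16} J. Chen, H. Sun, D.P. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In \emph{Proceedings of NIPS}, 2016. arXiv:1702.00196.

\bibitem[EGL+98]{EGL+98} G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures and Algorithms}, 13(1):1--16, 1998.

\bibitem[EKM+24]{EKM+24} H. Esfandiari, P. Kacham, V. Mirrokni, D.P. Woodruff, and P. Zhong. Optimal communication for classic functions in the coordinator model and beyond. arXiv:2403.20307, 2024.

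\bibitem[FM85]{FM85} P. Flajolet and G.N. Martin. Probabilistic counting algorithms for data base applications. \emph{Journal of Computer and System Sciences}, 31(2):182--209, 1985.

\bibitem[GKP+26]{GKP+26} G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

\bibitem[LP16]{LP16} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[Mei06]{Mei06} M. Meil\u{a}. The uniqueness of a good optimum for K-means. In \emph{Proceedings of ICML}, 2006.

\bibitem[MV20]{MV20} F. Mendoza-Granada and M. Villagra. A distributed algorithm for spectral sparsification of graphs with applications to data clustering. arXiv:2003.10612, 2020.

\bibitem[New91]{New91} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2):67--71, 1991.

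\bibitem[Oli09]{Oli09} R.I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

\bibitem[PSZ15]{PSZ15} R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! In \emph{Proceedings of COLT}, pages 1423--1455, 2015.

\bibitem[SS11]{SS11} D.A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40(6):1913--1926, 2011.

\bibitem[ST11]{ST11} D.A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM Journal on Computing}, 40(4):981--1025, 2011.

\bibitem[Tro11]{Tro11} J.A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16:262--270, 2011.

\bibitem[Zhu23]{Zhu23} C.J. Zhu. Communication-efficient distributed graph clustering and sparsification under duplication models. In \emph{Proceedings of CIAC}, 2023. arXiv:2302.09652.

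\end{thebibliography}

\appendix
\section{Distributed Graph Clustering}\label{app}

\subsection{Proof of Theorem \ref{thm:ss}}\label{app:ss}
We begin with the rank-one case of the Golden--Thompson inequality.

\begin{lemma}\label{lem:gt}
For every symmetric matrix $Z$, unit vector $x$ and real number $y$,
\[\tr\exp(Z+yxx^T)\le\tr\exp(Z)+(\exp(y)-1)\,x^T\exp(Z)x .\]
\end{lemma}
\begin{proof}
Let $X=Z+rxx^T$ and $f(r)=\tr\exp(X)$ for $|r|\le|y|$. Adding a multiple of $I$ to $Z$ scales both sides equally, so we may assume $X\succeq0$ throughout. The numbers $\mu_i=x^TX^ix$ are then the moments of a nonnegative random variable, and $\mu_i\mu_j\le\mu_{i+j}$ by H\"older's inequality. Differentiating the power series gives $f'(r)=x^T\exp(X)x$ and
\[f''(r)=\sum_{i,j\ge0}\frac{\mu_i\mu_j}{(i+j+1)!}\le\sum_{l\ge0}\frac{\mu_l}{l!}=f'(r).\]
So $\exp(-r)f'(r)$ is nonincreasing, and hence $f(r)-\exp(r)f'(0)$ is largest at $r=0$. Take $r=y$.
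\end{proof}

\begin{lemma}\label{lem:err}
If the labels are independent and uniform in $(0,1]$, then Algorithm \ref{alg} outputs a $(1+\epsilon)$-spectral sparsifier of $G$ with probability at least $1-n^{-c}/2$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:dup} we may scan only $e_1,\dots,e_m$. Let $H_t$ be the graph after step $t$, and $q_t$ the multiplier of $e_t$. Put $\xi_t=q_t-1$ if $e_t$ is kept, and $\xi_t=-1$ otherwise. Write $\Ex_t$ for expectation given $h(e_1),\dots,h(e_{t-1})$. These labels determine the integer $q_t$, and $e_t$ is then kept with probability $1/q_t$. Hence
\[\Ex_t\xi_t=0,\qquad \Ex_t\xi_t^2=q_t-1,\qquad|\xi_t|\le q_t-1 .\]
Let $v_t=\sqrt{W(e_t)}\,(L_G^+)^{1/2}b_{e_t}$ and $\ell_t=\|v_t\|^2=W(e_t)R_G(e_t)$, and define
\[M_t=\sum_{j\le t}v_jv_j^T\preceq I,\qquad Y_t=\sum_{j\le t}\xi_jv_jv_j^T .\]
Each $b_{e_j}$ lies in the range of $L_G$, so $L_{H_t}=L_G^{1/2}(M_t+Y_t)L_G^{1/2}$ and $L_G=L_G^{1/2}M_mL_G^{1/2}$. It therefore suffices to have $\|Y_m\|\le\epsilon$.

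Let $\tau$ be the first $t$ with $\|Y_t\|>\epsilon$, or $m$ if there is none. For $t\le\tau$ we have $L_{H_{t-1}}\preceq2L_G$, so Line \ref{line:q} and (R1) give
\begin{equation}\label{eq:step}
(q_t-1)\ell_t\le\frac{R_G(e_t)}{\alpha R_{H_{t-1}}(e_t)}\le\frac2\alpha .
\end{equation}

Fix a sign $\sigma=\pm1$, and put $\theta=\epsilon\alpha/4$ and $Z_t=\theta(\sigma Y_t-\frac\epsilon2M_t)$. Then $Z_t=Z_{t-1}+yxx^T$, where $x=v_t/\|v_t\|$ and $y=\sigma\theta\ell_t\xi_t-\theta\ell_t\epsilon/2$. For $t\le\tau$, \eqref{eq:step} gives $|\theta\ell_t\xi_t|\le\theta\ell_t(q_t-1)\le\epsilon/2$. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$,
\[\Ex_t\exp(\sigma\theta\ell_t\xi_t)\le1+\theta^2\ell_t^2(q_t-1)\le1+\theta\ell_t\epsilon/2\le\exp(\theta\ell_t\epsilon/2).\]
That is, $\Ex_t\exp(y)\le1$, and Lemma \ref{lem:gt} yields $\Ex_t\tr\exp(Z_t)\le\tr\exp(Z_{t-1})$. The first $t-1$ labels determine whether $t\le\tau$, so summing over $t$ gives $\Ex\tr\exp(Z_\tau)\le\tr\exp(0)=n$.

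If $\|Y_m\|>\epsilon$, then $\|Y_\tau\|>\epsilon$. For one of the two signs, $Z_\tau$ then has an eigenvalue above $\theta\epsilon/2=\epsilon^2\alpha/8\ge\ln(4n^{c+1})$. By Markov's inequality this has probability at most $2n/(4n^{c+1})=n^{-c}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
We first supply the labels, following \cite{New91}. By Lemma \ref{lem:dup}, whether a labeling yields a sparsifier depends only on the weighted list $e_1,\dots,e_m$. There are at most $2^B$ such lists, with $B=O(n^2\log n)$. Draw $K=\lceil4n^{2c}B\rceil$ independent uniform labelings. For a fixed list, by Lemma \ref{lem:err} and Hoeffding's inequality, more than an $n^{-c}$ fraction of them fail with probability at most $\exp(-Kn^{-2c}/2)<2^{-B}$. So some table of $K$ labelings has failure fraction at most $n^{-c}$ on every list. We fix such a table as part of the protocol. The coordinator picks a row uniformly at random and announces its index, which has $O(\log n)$ bits.

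The sites then run Algorithm \ref{alg}. A site halts the protocol if it is about to give $H$ more than $N$ edges, or to add an edge with multiplier above $n^2w$. In that case the coordinator outputs the edges reported so far. By Lemma \ref{lem:size}, this never interrupts a run that would have produced a sparsifier. So the protocol succeeds with probability at least $1-n^{-c}$, and it always reports at most $N$ edges of $O(\log n)$ bits each.

In the blackboard model each edge is written once and each site ends its turn with $O(1)$ bits, for a total of $O(N\log n+s)$. In the message passing model the coordinator sends the index and the current $H$ to each site at its turn, for a total of $O(sN\log n)$.
\end{proof}

\para{Remark (explicit labels).}
The table above is not explicit, which does not matter for communication. For a polynomial-time protocol, one can use the following result of \cite{EGL+98}. If random variables $X_1,\dots,X_m$ are $d$-wise independent and uniform on a finite set, then every event $\bigwedge_t(X_t\in I_t)$ has probability within $2^{-\Omega(d)}$ of its probability under full independence.

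Let $Q$ be the least power of two above $4n^{c+2}$. Rounding independent labels up to multiples of $1/Q$ changes the run with probability at most $m/Q\le n^{-c}/4$. A given output determines every $q_t$ and every decision, so the event of producing it has the form above. By Lemma \ref{lem:size} there are $2^{O(N\log n)}$ successful outputs. Hence $d$-wise independence, with $d=O(N\log n)$, loses at most another $n^{-c}/4$. The coordinator can supply such labels by announcing a random polynomial of degree less than $d$ over $\mathbb F_Q$. The communication bounds grow by one factor of $\log n$.

\subsection{Proof of Theorem \ref{thm:cl}}
We show that an optimal partition of the sparsifier is close to an optimal partition of $G$. The comparison with eigenvectors is as in \cite{PSZ15}, and the comparison of two partitions through their projections follows \cite{Mei06}.

\begin{proof}
Apply Theorem \ref{thm:ss} with $\epsilon=1/3$, and suppose that it succeeds. The coordinator outputs an optimal partition $A_1,\dots,A_k$ of $H$, with no further communication. Cut weights and degrees are preserved within factors $1\pm1/3$, so conductances are preserved within a factor $2$. Thus $\phi_G(A_j)\le2\rho_H(k)\le4\rho_G(k)$ for all $j$.

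Write $g_S=D^{1/2}\mathbf 1_S/\sqrt{\vol(S)}$. Let $\Pi$ be the orthogonal projection onto the first $k$ eigenvectors of $\mathcal L$. Let $\Pi_P$ and $\Pi_A$ project onto the spans of the orthonormal families $\{g_{P_i}\}$ and $\{g_{A_j}\}$. For every nonempty $S$ we have $\lambda_{k+1}\|(I-\Pi)g_S\|^2\le g_S^T\mathcal Lg_S=\phi_G(S)$. All three projections have rank $k$, so in the Frobenius norm
\[\|\Pi_P-\Pi\|_F^2=2\sum_i\|(I-\Pi)g_{P_i}\|^2\le2k/\Upsilon,\]
and likewise $\|\Pi_A-\Pi\|_F^2\le8k/\Upsilon$. By the triangle inequality,
\[2\sum_i\|(I-\Pi_A)g_{P_i}\|^2=\|\Pi_P-\Pi_A\|_F^2\le18k/\Upsilon .\]
Fix $i$. Put $x_j=\vol(A_j\cap P_i)$ and $y_j=\vol(A_j\setminus P_i)$, and let $U_i$ be the union of the parts $A_j$ with $x_j>y_j$. Then
\[\vol(U_i\Delta P_i)=\sum_j\min(x_j,y_j)\le2\sum_j\frac{x_jy_j}{x_j+y_j}=2\vol(P_i)\,\|(I-\Pi_A)g_{P_i}\|^2\le\frac{18k}{\Upsilon}\vol(P_i).\]
As $\Upsilon>18k$, every $U_i$ is nonempty. No part $A_j$ lies in two of the $k$ sets $U_i$, so each $U_i$ is a single part. After renumbering, $\vol(A_i\Delta P_i)\le18k\Upsilon^{-1}\vol(P_i)$, which implies the stated bound.
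\end{proof}

\para{Remark (spectral clustering).}
The coordinator may run spectral clustering on $H$ instead. By \cite{PSZ15}, if $\Upsilon_H(k)=\Omega(k^3)$, then spectral clustering with a constant-factor $k$-means approximation returns parts $A_i'$ with $\vol_H(A_i'\Delta A_i)=O(k^3\Upsilon_H(k)^{-1}\vol_H(A_i))$, where $\vol_H$ is volume in $H$. The quotient $x^TLx/x^TDx$ changes by at most a factor $2$ between $G$ and $H$, so the min-max principle gives $\Upsilon_H(k)\ge\Upsilon/4$. Volumes agree within factors $1\pm1/3$, and $\vol(A_i)\le2\vol(P_i)$. The triangle inequality for symmetric differences then gives $\vol(A_i'\Delta P_i)=O(k^3\Upsilon^{-1}\vol(P_i))$.

\end{document}
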